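\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\slack}{\operatorname{slack}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\title{The Exact Range of the Log-Determinant from Trace Powers:\\ Sharp Certificates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few trace powers $p_k=\tr(A^k)$, $k\le m$, do not determine the log-determinant of an $n\times n$ positive definite matrix. They confine it to a range whose endpoints solve a nonconvex problem in $n$ variables. Existing certificates for general $m$ replace this range by a larger one, typically by letting eigenvalues have fractional multiplicities. The known exact method tries about $n^{m/2}$ multiplicity patterns and needs noiseless traces.

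We show that the exact range can be computed in polynomial time. Each trace may be exact, known only up to an interval, or missing. Our algorithm is deterministic, and its bit complexity is polynomial in $m$, $\log n$, the length of the data, and the number of digits requested. It returns guaranteed bounds together with two $n$-point spectra that attain them to the requested tolerance. The method follows a flow along which every combinatorial change moves in one direction, and it locates the multiplicities by simultaneous bisection.

The exact range can be far smaller than the relaxed one. It gives accurate lower bounds without a spectral floor, where the relaxation gives $-\infty$. With five traces it can be a single point while the relaxed range has width of order $n$. Up to an arbitrarily small tolerance, the algorithm also solves the equal-weight truncated moment problem, which includes real-rooted completion of polynomials and Chebyshev-type quadrature.
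\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian likelihoods and Bayesian evidence require the log-determinant of a large positive definite matrix $A$. Sao~\cite{sao} asked what can be learned about this number from the \emph{trace powers}
\[
p_k=\tr(A^k),\qquad k=1,\dots,m,
\]
and showed that no point estimate is reliable for every spectrum. A complete answer is therefore a pair of numbers: the least and the greatest value of $\log\det A$ among all $n\times n$ matrices that fit the data. These two numbers are defined in~\cite{sao} and then relaxed, because finding them is a nonconvex search over $n$ eigenvalues. We ask whether the relaxation is necessary:

\medskip
\emph{\textbf{Can the exact range of $\log\det A$ be computed efficiently, even when the traces are noisy?}}

\subsection{The Integrality Gap}

The relaxation replaces the spectrum by an arbitrary positive measure of mass $n$. It forgets that multiplicities are integers, and this has two costs. First, a measure can put a tiny mass arbitrarily close to zero. The relaxed lower bound is then $-\infty$ unless a spectral floor is supplied. Second, an outlying eigenvalue has one unknown, its position, whereas an outlying atom also has an unknown weight. The relaxation spends traces on learning weights that must equal one. Section~\ref{sec:consequences} quantifies both losses.

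Restoring integrality looks expensive. An extremal spectrum has only about $m$ distinct eigenvalues, but there are roughly $n^{m/2}$ candidates for their multiplicities, and each candidate leads to a system of polynomial equations.

\subsection{Our Approach: One-Way Pivoting and Bisection}

We scale $A$ so that its eigenvalues are at most $1$. Any upper bound on a trace provides such a scale. The \emph{data} are the dimension $n$, a floor $a\in[0,1)$, and intervals $[\ell_k,u_k]$ for $k=1,\dots,m$. The choice $a=0$ means that no floor is known. An exact trace has $\ell_k=u_k$, and a missing trace has $[\ell_k,u_k]=[0,n]$.

A \emph{spectrum} is a vector $\lambda$ with $a\le\lambda_1\le\dots\le\lambda_n\le1$. Write $p_k(\lambda)=\sum_i\lambda_i^k$ and $\log\det\lambda=\sum_i\log\lambda_i\in[-\infty,0]$. Define
\[
\F(\delta)=\{\lambda:\ \ell_k-\delta\le p_k(\lambda)\le u_k+\delta\ \text{ for }k=1,\dots,m\},\qquad \F=\F(0).
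\]
The endpoints of the exact range are $L=\min_{\F}\log\det$ and $U=\max_{\F}\log\det$.

\begin{theorem}[Exact range in polynomial time]
\label{thm:main}
There is a deterministic algorithm that takes rational data and a rational $\delta\in(0,1)$, with all numbers including $n$ written in binary, and uses a number of bit operations polynomial in the input length. It either reports correctly that $\F=\emptyset$, or returns rational spectra $\hat\lambda^{+},\hat\lambda^{-}\in\F(\delta)$ such that
\begin{equation}
\label{eq:main}
\boxed{\ \log\det\hat\lambda^{+}-\delta\ \le\ \log\det\lambda\ \le\ \log\det\hat\lambda^{-}+\delta\qquad\text{for every }\lambda\in\F.\ }
\end{equation}
Each returned spectrum is a list of at most $m+2$ values with integer multiplicities.

If $a>0$ and $\F\neq\emptyset$, then $L$ and $U$ can be computed to additive error $\epsilon$ in time polynomial in the length of the data and $\log(1/\epsilon)$.
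\end{theorem}

Throughout, a superscript $\sigma\in\{+,-\}$ refers to minimizing $\sigma\log\det$.

The proof has three parts. A parity condition on multiplicities, combined with an alternation condition on the tight trace bounds, certifies \emph{global} optimality. A spectrum satisfying both conditions is reached by fitting the traces in the order $p_m,p_{m-1},\dots,p_1$. Along the way, the boundaries between groups of equal eigenvalues and the exponents of the tight constraints only move downward, so the path has polynomially many pieces in $m$ and $n$. Finally, we allow boundaries only on a small set of positions and refine that set by bisection. This replaces $n$ by $\log n$.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{When is a spectrum extremal under noise?}
An explicit sign condition certifies it (Theorem~\ref{thm:certificate}). A spectrum meeting this condition always exists. It is extremal at once for $\log\det A$, for $\tr(A^{-1})$, and for $\lambda_{\min}$ (Theorem~\ref{thm:structure}).

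\item \textbf{Can we find it without enumeration?}
Yes, with $O(m^2+mn)$ pivots and no nondegeneracy assumption (Theorem~\ref{thm:sweep}).

\item \textbf{How does the cost depend on the dimension?}
Only through $\log n$ (Section~\ref{sec:refine}).

\item \textbf{Is a spectral floor needed?}
No. For condition number $\kappa$, the algorithm certifies $\log\det A$ to within $O(\epsilon)$ from $O(\sqrt\kappa\log(n/\epsilon))$ exact traces, without being told a floor (Proposition~\ref{prop:nofloor}).

\item \textbf{What else does the algorithm solve?}
For exact traces it gives sharp bounds on entropy and on the largest eigenvalue. It also solves several equal-weight moment problems (Section~\ref{sec:other}).
\end{enumerate}

\paragraph{Scope.}
The tolerance $\delta$ plays the same role as in weak optimization over convex bodies~\cite{gls}. If $\F$ is empty but $\F(\delta)$ is not, either kind of output may occur. The cost is polynomial in the largest exponent $m$, even when many traces are missing. We have not optimized the degree of the polynomial, and we report no experiments.

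\paragraph{Organization.}
Section~\ref{sec:related} fixes notation and describes earlier work. Section~\ref{sec:certificate} proves the optimality certificate. Sections~\ref{sec:flow}--\ref{sec:refine} construct the algorithm. Section~\ref{sec:consequences} gives consequences, and the appendix contains two technical proofs.

\section{Background and Related Work}
\label{sec:related}

\subsection{Problem Setup and Notation}

Put $\lambda_0=a$ and $\lambda_{n+1}=1$. The \emph{gaps} of a spectrum are $g_j=\lambda_{j+1}-\lambda_j$ for $j=0,\dots,n$. Spectra correspond exactly to nonnegative gap vectors with sum $1-a$. The \emph{cuts} of $\lambda$ are the elements of
\[
\cut(\lambda)=\{j:\ g_j>0\}.
\]
They are the values that the counting function $F_\lambda(t)=\#\{1\le i\le n:\lambda_i\le t\}$ takes on $(a,1)$.

For two spectra $\lambda,\mu$, let $h=F_\lambda-F_\mu$. Since $f(\lambda_i)=f(1)-\int_{\lambda_i}^1f'$, we have
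\begin{equation}
\label{eq:parts}
\sum_i f(\mu_i)-\sum_i f(\lambda_i)=\int_a^1 f'(t)h(t)\,dt .
\end{equation}
Define $\phi_\alpha(\lambda)=\sum_i\lambda_i^\alpha/\alpha$ for real $\alpha\ne0$, and $\phi_0=\log\det$. Then
\begin{equation}
\label{eq:phi}
\phi_\alpha(\mu)-\phi_\alpha(\lambda)=\int_a^1t^{\alpha-1}h(t)\,dt .
\end{equation}
For $\alpha\le0$, a spectrum containing $0$ has $\phi_\alpha=-\infty$. Equation~\eqref{eq:phi} then holds in the extended reals, unless both spectra contain $0$.

\subsection{Classical Moment Problems}

For measures, sharp bounds come from the Markov--Krein theory~\cite{karlin,krein}, which also covers moments confined to intervals. Bai and Golub~\cite{baigolub} used Gauss-type quadrature to bound determinants in this way. The certificates of~\cite{sao} use the same relaxation, alongside closed-form upper bounds derived from Newton's inequalities.

Pr\'ekopa~\cite{prekopa} studied measures with \emph{support} on a grid. That problem is a linear program whose dual feasible bases consist of adjacent pairs, and it is solved by dual simplex pivots. Our pivots are in the same spirit. Here, however, it is the \emph{weights} that are discrete, and the problem is not convex.

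\subsection{Extremal Spectra in Finite Dimension}

For two exact traces, sharp determinant bounds have closed forms; see, for example, Rodin~\cite{rodin}. For more exact traces, the shape of extremal spectra goes back to Ursell~\cite{ursell} and to Arnold, Givental and Kostov~\cite{arnold,givental,kostov}: every second distinct value is simple. Acevedo, Blekherman, Debus and Riener~\cite{abdr} related these patterns to Gale's evenness condition for cyclic polytopes. The parity condition in Section~\ref{sec:certificate} is this classical pattern.

These results describe the candidates without saying which one fits given data. Riener, Schabert and Vu~\cite[Theorem~3.5]{rsv} find an extremal point by trying them all, in
\[
O\!\left(\binom{n-\lceil m/2\rceil-1}{\lfloor m/2\rfloor-1}\,m^{4m+1}\log m\right)
\]
arithmetic operations. Their output is an exact algebraic point, whereas ours has a prescribed number of correct digits. Yu, Imai and G\"uhne~\cite{yig} meet the same problem in entanglement detection. They give a closed form for three moments and a general procedure, with code for up to five. We know of no earlier algorithm, exact or approximate, with a running time polynomial in both $m$ and $n$.

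\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
& \textbf{Relaxation}~\cite{sao} & \textbf{Enumeration}~\cite{rsv} & \textbf{This paper}\\
\midrule
Multiplicities & fractional & integer & integer\\
Traces & exact & exact & exact, noisy or missing\\
Cost & independent of $n$ & about $n^{m/2}m^{O(m)}$ & $\mathrm{poly}(m,\log n,\text{digits})$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Two Classical Tools}

\paragraph{Descartes' rule of signs~\cite[Part~V]{polya}.}
Let $\alpha_0<\dots<\alpha_s$ be real. The number of positive zeros of a nonzero sum $\sum_ic_it^{\alpha_i}$, counted with multiplicity, is at most the number of sign changes in $(c_0,\dots,c_s)$. Substituting $t=e^x$ shows that a nonzero exponential sum with $d$ terms has at most $d-1$ real zeros. We also use the following consequence.

\begin{lemma}[Test functions]
\label{lem:test}
Given $\alpha_0<\dots<\alpha_s$ and $0<\tau_1<\dots<\tau_s$, there is a function $D(t)=\sum_{i=0}^sc_it^{\alpha_i-1}$ with $c_0=1$ and $(-1)^ic_i>0$ that is positive near $0$, changes sign at each $\tau_i$, and has no other positive zero.
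\end{lemma}

\begin{proof}
The $s$ conditions $D(\tau_i)=0$ have a nonzero solution. By Descartes' rule its coefficients alternate strictly, and its only positive zeros are simple zeros at the $\tau_i$. Normalize $c_0$ to $1$.
\end{proof}

\paragraph{Schur polynomials~\cite[Chapter~I]{macdonald}.}
For integers $0\le\nu_1<\dots<\nu_s$,
\begin{equation}
\label{eq:schur}
\det\bigl(y_j^{\nu_i}\bigr)_{i,j=1}^s=\mathcal S(y)\prod_{i<j}(y_j-y_i),
\end{equation}
where $\mathcal S$ is a Schur polynomial. If $\mathcal S$ has degree $q$, it is a sum of at least one and at most $s^q$ monic monomials of degree $q$, with repetitions allowed.

\subsection{Open Questions}

Three questions remain open after~\cite{sao}.

\begin{description}
\item[Sharp bounds (Section~\ref{sec:refine}).] The finite-$n$ bounds are defined there, but no general method computes them.
\item[Noise (Sections~\ref{sec:certificate}--\ref{sec:sweep}).] The certificates there assume exact traces.
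\item[No floor (Section~\ref{sec:consequences}).] Whether traces alone give useful lower bounds is listed there as future work.
\end{description}

\section{When Is a Spectrum Extremal?}
\label{sec:certificate}

In a nonconvex problem, first-order conditions usually say nothing about distant competitors. Here a count of sign changes handles all competitors at once. We need a version that also applies to imperfect candidates and tells us where a better spectrum must have a cut.

\begin{definition}[Certificates]
\label{def:certificate}
Let $\sigma\in\{+1,-1\}$. A \emph{basis} is a pair of sets
\[
B=\{b_0<\dots<b_d\}\subseteq\{0,\dots,n\},\qquad E=\{e_1<\dots<e_d\}\subseteq\{1,\dots,m\},\qquad d\ge0 .
\]
Its \emph{violating positions} are
\[
V_\sigma(B)=\bigl\{j\in\{0,\dots,n\}\setminus B:\ (-1)^{\#\{b\in B:\,b<j\}}=-\sigma\bigr\}.
\]
A spectrum $\lambda$ is a \emph{$\sigma$-certificate} with basis $(B,E)$ if $\cut(\lambda)\subseteq B$ and, for $i=1,\dots,d$,
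\begin{equation}
\label{eq:alternate}
p_{e_i}(\lambda)\le\ell_{e_i}\ \text{ if }\sigma(-1)^{i-1}=1,\qquad
p_{e_i}(\lambda)\ge u_{e_i}\ \text{ if }\sigma(-1)^{i-1}=-1 .
\end{equation}
\end{definition}

A certificate need not lie in $\F$. Condition~\eqref{eq:alternate} lets its traces overshoot their bounds, and we will use this freedom to absorb rounding errors.

\begin{lemma}[Few sign changes]
\label{lem:signs}
Let $\lambda\neq\mu$ be spectra with $\cut(\lambda)\subseteq B$ and $\cut(\mu)\cap V_\sigma(B)=\emptyset$. Let $s$ be the number of sign changes of $h=F_\lambda-F_\mu$. If the first nonzero value of $h$ has sign $\sigma$, then $s\le d$. Otherwise $s\le d-1$.
\end{lemma}

\begin{proof}
If the claim fails, there are points $t_0<\dots<t_d$ in $(a,1)$ with $\sigma(-1)^ih(t_i)<0$. Let $\underline F_i<\overline F_i$ be the smaller and the larger of $F_\lambda(t_i)$ and $F_\mu(t_i)$. The function that is larger at $t_i$ is smaller at $t_{i+1}$. Both functions are nondecreasing, so $\underline F_{i+1}\ge\overline F_i$. Put $b_{d+1}=n+1$.

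We have $\underline F_0\ge b_0$. Indeed, if $\sigma=1$, then $\underline F_0$ is a cut of $\lambda$. If $\sigma=-1$, then it is a cut of $\mu$, and every position below $b_0$ is violating.

Now suppose $\underline F_i\ge b_i$, so that $\overline F_i>b_i$. If $h(t_i)>0$, then $\overline F_i\in B$, so $\overline F_i\ge b_{i+1}$. If $h(t_i)<0$, then $\overline F_i$ is a cut of $\mu$ and $(-1)^{i+1}=-\sigma$. Every position strictly between $b_i$ and $b_{i+1}$ is then violating, so again $\overline F_i\ge b_{i+1}$. Induction gives $\overline F_d\ge n+1$, which is impossible.
\end{proof}

\begin{theorem}[Global certificate]
\label{thm:certificate}
Let $\lambda$ be a $\sigma$-certificate with basis $(B,E)$. If $\mu\in\F$ has no cut in $V_\sigma(B)$, then
\[
\boxed{\ \sigma\phi_\alpha(\lambda)\le\sigma\phi_\alpha(\mu)\qquad\text{for every real }\alpha<\min E,\ }
\]
where $\min\emptyset=+\infty$. In particular, $\sigma\log\det\lambda\le\sigma\log\det\mu$.
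\end{theorem}

\begin{proof}
Suppose the inequality fails for some $\alpha$. Then $\lambda\ne\mu$, and $\phi_\alpha(\lambda),\phi_\alpha(\mu)$ are not both infinite. Put $e_0=\alpha$ and $\Delta_i=\int_a^1t^{e_i-1}h(t)\,dt$. By~\eqref{eq:phi}, \eqref{eq:alternate} and our supposition,
\[
\sigma(-1)^i\Delta_i\le0\qquad(i=0,\dots,d).
\]
Let $h$ change sign at $\tau_1<\dots<\tau_s$.

If $h$ starts with sign $\sigma$, then $s\le d$. Apply Lemma~\ref{lem:test} with exponents $e_0,\dots,e_s$. This gives $\sigma Dh\ge0$ and
\[
0<\sigma\int Dh=\sum_{i=0}^s|c_i|\,\sigma(-1)^i\Delta_i\le0 .
\]
If $h$ starts with sign $-\sigma$, then $s+1\le d$. The exponents $e_1,\dots,e_{s+1}$ give
\[
0<-\sigma\int Dh=\sum_{i=0}^s|c_i|\,\sigma(-1)^{i+1}\Delta_{i+1}\le0 .
\]
Both cases are contradictions.
\end{proof}

\begin{example}[Two traces]
Take $\sigma=-1$, $B=\{0,n-1,n\}$ and $E=\{1,2\}$. Then $V_\sigma(B)$ is empty. Hence a spectrum with $n-1$ equal eigenvalues, one larger eigenvalue, $p_1=u_1$ and $p_2=\ell_2$ has the largest possible determinant. For exact traces this is Rodin's bound.
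\end{example}

\section{A Flow with Alternating Signs}
\label{sec:flow}

To construct certificates we change one trace while holding several others fixed. Let $(B,E)$ be a basis with $d\ge1$, and let $\cut(\lambda)=B$. Then $\lambda$ is described by \emph{nodes}
\[
a=y_0<y_1<\dots<y_d<y_{d+1}=1,\qquad g_{b_i}=y_{i+1}-y_i .
\]
For $1\le i\le d$, node $y_i$ has multiplicity $w_i=b_i-b_{i-1}$. The endpoints have multiplicities $b_0$ and $n-b_d$, which may be zero. The \emph{flow} keeps the endpoints and all multiplicities fixed. It moves $y_1,\dots,y_d$ so that
\begin{equation}
\label{eq:flow}
\dot p_{e_1}=\sigma,\qquad \dot p_{e_2}=\dots=\dot p_{e_d}=0 .
\end{equation}
Let $W(y)=\det(y_j^{e_i-1})_{i,j=1}^d$, and let $W_i(y)$ be the minor without row $1$ and column $i$. Both are positive by~\eqref{eq:schur}. Cramer's rule gives the velocities
\begin{equation}
\label{eq:velocity}
\dot y_i=v_i(y)=\frac{\sigma(-1)^{i-1}}{e_1w_i}\,\frac{W_i(y)}{W(y)} .
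\end{equation}

\begin{lemma}[Directions]
\label{lem:directions}
Along the flow:
\begin{enumerate}[label=(\alph*)]
\item $\dot g_{b_i}$ has sign $\sigma(-1)^i$ for $i=0,\dots,d$;
\item if $j\notin E$ and exactly $i\ge1$ elements of $E$ are below $j$, then $\dot p_j$ has sign $\sigma(-1)^{i-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:velocity}. For (b), write $\dot p_j=jZ(j)$ with $Z(\alpha)=\sum_iw_iv_iy_i^{\alpha-1}$. This exponential sum has $d$ terms, has sign $\sigma$ at $e_1$, and vanishes at $e_2,\dots,e_d$. By Descartes' rule these zeros are simple and there are no others.
\end{proof}

Call the gap $g_{b_i}$ \emph{closing} if $\sigma(-1)^i=-1$, and \emph{opening} otherwise. Every gap is monotone along the flow, so the logarithms of the gaps measure progress. The next lemma shows that one numerical step makes definite progress, however clustered the nodes are.

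\begin{lemma}[One step]
\label{lem:step}
Let $\theta=1/(100m^2)$ and $r_i=\min(y_i-y_{i-1},\,y_{i+1}-y_i)$, and put
\[
T=\frac\theta4\,\min_{1\le i\le d}\frac{r_i}{|v_i(y)|}.
\]
The flow exists for $0\le t\le T$ and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every node has speed at most $1/T$, and every gap changes by a relative amount of at most $\theta$.
\item At time $T$, some gap has changed by a relative amount of at least $\theta/5$.
\item For rational nodes and rational $t\in[0,T]$, the nodes at time $t$ can be computed to accuracy $2^{-\beta}$ in time polynomial in $\beta$, $m$, $\log n$ and the lengths of $y$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:step}. The point is that $W$ and $W_i$ are sums of positive terms, so small relative changes in the gaps cause small relative changes in the velocities.
\end{proof}

\section{The Sweep}
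\label{sec:sweep}

We now join pieces of the flow into a path that ends at a certificate. Fix $\sigma$ and a set of allowed cuts $S$ with $\{0,n\}\subseteq S\subseteq\{0,\dots,n\}$. A \emph{hole} of $S$ is a maximal run of consecutive integers in $\{0,\dots,n\}\setminus S$.

\begin{theorem}[Sweep]
\label{thm:sweep}
Algorithm~\ref{alg:sweep} makes at most $K=m^2+(m+1)|S|$ pivots and runs in time polynomial in $|S|$ and the input length. It returns a set $V$, which is a union of at most $m$ holes of $S$, and one of two outcomes.
\begin{description}
\item[Success.] It also returns a $\sigma$-certificate $\lambda\in\F(\delta)$ whose basis satisfies $V_\sigma(B)=V$.
\item[Failure.] Every spectrum in $\F$ has a cut in $V$.
\end{description}
\end{theorem}

\subsection{Slacks, Pivots and Steps}

We widen every interval by $\delta/2$ on each side. For a \emph{slot} $i\ge1$ and an exponent $j$, define
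\[
\slack_i(j)=
\begin{cases}
p_j(\lambda)-\ell_j+\delta/2,&\sigma(-1)^{i-1}=1,\\
u_j+\delta/2-p_j(\lambda),&\sigma(-1)^{i-1}=-1.
\end{cases}
\]
Only the parity of $i$ matters, so each exponent has two slacks, and their sum is positive. In this notation:
\begin{itemize}
\item $\lambda\in\F$ if and only if all slacks are at least $\delta/2$;
\item $\lambda\in\F(\delta)$ if and only if all slacks are at least $-\delta/2$;
\item condition~\eqref{eq:alternate} says that $\slack_i(e_i)\le\delta/2$ for $i=1,\dots,d$.
\end{itemize}
Let $\gamma$ be the largest power of two with $\gamma\le(1-a)\delta/(16nmK)$.

The state of the algorithm is a basis $(B,E)$ and a spectrum $\lambda$ with $\cut(\lambda)=B\subseteq S$. For $j\notin E$, let $\iota(j)=1+\#\{e\in E:e<j\}$. When $e_1=k$, define
\[
G=\min\Bigl(\{-\slack_1(k)\}\cup\{\slack_{\iota(j)}(j):\ k<j\le m,\ j\notin E\}\Bigr).
\]
By Lemma~\ref{lem:directions}(b), the only slacks of exponents $j>k$ that decrease along the flow are those appearing in $G$. The algorithm uses three operations.

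\paragraph{Trace pivot on $j\notin E$.}
If $\iota(j)\le d$, replace $e_{\iota(j)}$ by $j$. If $\iota(j)=d+1$ and $B\ne S$, append $j$ to $E$ and add $\max(S\setminus B)$ to $B$. Give this new cut the gap $\gamma$, subtracted from a largest gap. If $\iota(j)=d+1$ and $B=S$, fail with $V=V_{-\sigma}(B)$.

\paragraph{Cut pivot on $b_i$.}
Let $b$ be the largest element of $S\setminus B$ below $b_i$. Replace $b_i$ by $b$ in $B$, and transfer the gap $g_{b_i}$ to position $b$. If there is no such $b$, fail with $V=V_{-\sigma}(B\setminus\{b_i\})$.

\paragraph{Step.}
A step starts with $G>\gamma$. Compute the flow at the time $T$ of Lemma~\ref{lem:step}. If $G\ge0$ at the computed point, move there; this is a \emph{full} step. Otherwise bisect $[0,T]$ until a computed point has $0\le G\le\gamma$, and move there; this is a \emph{short} step. Nodes are computed on a dyadic grid with error at most $\xi$, where
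\[
N=K\left\lceil 1+14(m+1)\theta^{-1}\log(2/\gamma)\right\rceil,\qquad \xi=\frac{\gamma}{100\,nmN}.
\]

\begin{algorithm}[t]
\caption{Sweep for the sign $\sigma$ on the allowed cuts $S$}
\label{alg:sweep}
Start with $E=\emptyset$. If $\sigma=1$, set $B=\{n\}$ and $\lambda=(a,\dots,a)$. If $\sigma=-1$, set $B=\{0\}$ and $\lambda=(1,\dots,1)$.

For $k=m,m-1,\dots,1$, perform \emph{stage $k$}:
\begin{enumerate}[nosep]
\item If $\slack_2(k)<0$, fail with $V=V_\sigma(B)$.
\item If $\slack_1(k)<-\gamma$, make a trace pivot on $k$. Now $e_1=k$.
\item While $\slack_1(k)<-\gamma$, apply the first rule that is applicable:
\begin{enumerate}[nosep]
\item if some $j>k$ outside $E$ has $\slack_{\iota(j)}(j)\le\gamma$, make a trace pivot on $j$;
\item if some closing gap has $g_{b_i}\le2\gamma$, make a cut pivot on $b_i$;
\item take a step.
\end{enumerate}
\end{enumerate}
After stage $1$, succeed with $\lambda$ and $V=V_\sigma(B)$.
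\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:sweep}}

\paragraph{Step 1: Parity is preserved.}
We claim that $V_\sigma(B)\cap S=\emptyset$ throughout. At the start, $V_\sigma(B)$ is empty. Adding $\max(S\setminus B)$ to $B$ does not change the number of cuts below any other element of $S\setminus B$.

In a cut pivot, no element of $S\setminus B$ lies between $b$ and $b_i$. The counts are therefore unchanged for the elements that stay in $S\setminus B$. The new element $b_i$ of $S\setminus B$ has $i+1$ cuts below it. Its gap was closing, so $(-1)^{i+1}=\sigma$ and $b_i$ is not violating.

\paragraph{Step 2: Pivots move one way.}
A trace pivot either creates a slot or lowers the exponent in an existing slot. There are at most $m$ slots and $m$ exponents, so there are at most $m^2$ trace pivots. Regard the elements of $B$ as tokens. At most $m+1$ tokens are ever created, and a cut pivot moves one of them down in $S$. Hence there are at most $K$ pivots in all, including a final failing one.

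\paragraph{Step 3: There are at most $N$ steps.}
Consider the first $N+1$ steps, or all steps if there are fewer. Rounding in these steps changes the gap carried by any token by at most $2(N+1)\xi\le\gamma/2$ in total. Apart from rounding, gaps change as follows.
\begin{itemize}
\item A new gap equals $\gamma$. It is taken from a gap of size at least $(1-a)/(m+1)\ge16\gamma$.
\item A cut pivot preserves the gap carried by the token.
\item In a step, opening gaps grow. Closing gaps start above $2\gamma$ and stay above $\gamma$ by Lemma~\ref{lem:step}(a).
\end{itemize}
So all gaps in $B$ are at least $\gamma/2$.

Consider a run of consecutive steps with no pivot between them. The potential
\[
\Psi=\sum_{i=0}^d\sigma(-1)^i\log g_{b_i}
\]
satisfies $|\Psi|\le(m+1)\log(2/\gamma)$. Each of its terms increases along the flow. By Lemma~\ref{lem:step}(b), a full step raises $\Psi$ by at least $\log(1+\theta/5)\ge\theta/6$ before rounding. Rounding costs at most $4(m+1)\xi/\gamma\le\theta/42$, which leaves $\theta/7$. The run therefore has at most $14(m+1)\theta^{-1}\log(2/\gamma)$ full steps. A short step ends the run, because afterwards either the stage is over or rule (a) applies. Every run begins after a pivot, so there are at most $N$ steps.

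\paragraph{Step 4: Each step takes polynomial time.}
Moving every eigenvalue by at most $x$ within $[0,1]$ changes each trace by at most $nmx$. So $G$ is $nm$-Lipschitz as a function of $t/T$ along the flow. Its value at a computed point is within $nm\xi\le\gamma/4$ of its value at the exact point.

The bisection keeps a computed value above $\gamma$ at the left end and a negative computed value at the right end. The exact values at the ends then differ by more than $\gamma/2$. Hence the bisection stops after $O(\log(nm/\gamma))$ evaluations. Pivots only add and subtract gaps, so all nodes have a common denominator of polynomial length. Lemma~\ref{lem:step}(c) now gives the running time.

\paragraph{Step 5: Slacks stay under control.}
Let $\eta$ be $nm$ times the sum of the sup-norm displacements of $\lambda$ caused so far by pivots and by rounding. A pivot moves each eigenvalue by at most $2\gamma$. Therefore
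\begin{equation}
\label{eq:drift}
\gamma+\eta\le(2K+2)nm\gamma\le\delta/4 .
\end{equation}
Two invariants hold.
\begin{enumerate}[label=(I\arabic*)]
\item $\slack_i(e_i)\le\gamma+\eta$ for $i=1,\dots,d$.
\item Once stage $j$ is over, both slacks of $j$ are at least $-\gamma-\eta$.
\end{enumerate}
For (I1), an exponent enters its slot with slack at most $\gamma$. The flow keeps that slack constant in slots $i\ge2$. In slot $1$, every step ends with slack at most $0$.

For (I2), stage $j$ ends with $\slack_1(j)\ge-\gamma$. If the stage made no pivot, then $\slack_2(j)\ge0$. Otherwise $e_1=j$, and (I1) gives $\slack_2(j)\ge-\slack_1(j)\ge-\gamma-\eta$. In later stages the flow decreases a slack of $j$ only if that slack appears in $G$, and every step ends with $G\ge0$.

By (I1) and~\eqref{eq:drift}, the current spectrum is always a $\sigma$-certificate. By (I2), it lies in $\F(\delta)$ on success.

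\paragraph{Step 6: Failures are justified.}
Suppose the sweep fails in stage $k$, and suppose that some $\mu\in\F$ has no cut in the returned set $V$. We show that a slack of $k$ at $\mu$ is less than $\delta/2$, which contradicts $\mu\in\F$.

If the failure occurs in line 1, then $k<\min E$. Theorem~\ref{thm:certificate} gives $\sigma p_k(\mu)\ge\sigma p_k(\lambda)$. So $\slack_2(k)$ is negative at $\mu$.

The pivot in line 2 cannot fail: it appends only when $|B|=1<|S|$. Any other failure thus occurs in line 3, with $e_1=k$ and $\slack_1(k)<0$. Removing $k$ from $E$ shifts all slots by one, which reverses the sign in~\eqref{eq:alternate}. We obtain a $(-\sigma)$-certificate $\lambda'$ in each case.
\begin{itemize}
\item If a trace pivot on $j$ fails, take $\lambda'=\lambda$ with basis $(B,\{e_2,\dots,e_d,j\})$.
\item If a cut pivot on $b_i$ fails, obtain $\lambda'$ by transferring $g_{b_i}$ to any other cut in $B$. Use the basis $(B\setminus\{b_i\},\{e_2,\dots,e_d\})$. The bound~\eqref{eq:drift} allows for this last displacement.
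\end{itemize}
Theorem~\ref{thm:certificate}, with sign $-\sigma$ and $\alpha=k$, gives $\sigma p_k(\mu)\le\sigma p_k(\lambda')$. Hence $\slack_1(k)\le2nm\gamma<\delta/2$ at $\mu$.

\paragraph{Step 7: The shape of $V$.}
The returned set is disjoint from $S$. On success and in line 1, this is Step 1. After a failed trace pivot, it holds because $B=S$. After a failed cut pivot, every element of $S\setminus B$ lies above $b_i$, so removing $b_i$ changes its parity from $\sigma$ to $-\sigma$. The position $b_i$ itself has parity $(-1)^i=-\sigma$. So no element of $S$ lies in $V_{-\sigma}(B\setminus\{b_i\})$.

In every case, $V$ is a union of complete runs of $\{0,\dots,n\}\setminus B'$ for some $B'\subseteq S$ with $|B'|\le m+1$. Since $V$ avoids $S$ and $0,n\in S$, these runs lie between consecutive elements of $B'$ and are holes of $S$. There are at most $m$ of them. \qed

\section{From \texorpdfstring{$n$ to $\log n$}{n to log n}}
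\label{sec:refine}

With $S=\{0,\dots,n\}$, the sweep already proves~\eqref{eq:main} in time polynomial in $n$. We first use this case to identify the exact optimizers. We then show that their cuts can be found without visiting all $n$ positions.

\subsection{The Extremal Spectra}

\begin{theorem}[Simultaneous extremality]
\label{thm:structure}
Suppose the data are real and $\F\ne\emptyset$. For each $\sigma$ there is a $\sigma$-certificate $\lambda^\sigma\in\F$ whose basis has no violating position. It has at most $m+1$ cuts, and it minimizes $\sigma\phi_\alpha$ over $\F$ for every $\alpha<1$. It also minimizes $\sigma\lambda_1$.
\end{theorem}

\begin{proof}
Section~\ref{sec:sweep} used rational data only for the running time. Run the sweep with $S=\{0,\dots,n\}$. There are no holes, so $V=\emptyset$ and the sweep succeeds. Let $\delta\to0$. Along a subsequence the basis is constant and the outputs converge. The limit lies in $\F$, has its cuts in $B$, and satisfies~\eqref{eq:alternate}. Theorem~\ref{thm:certificate} gives the claim about $\phi_\alpha$. The claim about $\lambda_1$ follows because $(\sum_i\lambda_i^\alpha)^{1/\alpha}\to\lambda_1$ as $\alpha\to-\infty$.
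\end{proof}

Thus the smallest eigenvalue of $\lambda^+$ is the best spectral floor that the data imply.

\subsection{Bisecting the Holes}

If a sweep misses the optimum, then the optimum has a cut in one of the few holes that the sweep returns. We do not know which hole it is, so we bisect them all. The principle that every set of violators meets a small optimal basis comes from Clarkson's algorithm for linear programming~\cite{clarkson}. Our violators form intervals, so no random sampling is needed.

\begin{algorithm}[t]
\caption{Sharp bound for the sign $\sigma$}
\label{alg:refine}
\begin{enumerate}[nosep]
\item Set $S=\{0,n\}$ and $R=(m+1)\lceil\log_2n\rceil+1$.
\item Repeat $R$ times: run Algorithm~\ref{alg:sweep} on $S$; record its spectrum if it succeeds; add to $S$ a median of each hole contained in $V$.
\item If nothing was recorded, report $\F=\emptyset$.
\item Otherwise evaluate $\sigma\log\det$ to within $\delta/2$ at each recorded spectrum. Return a spectrum $\hat\lambda^\sigma$ with the smallest computed value.
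\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first assertion]
Run Algorithm~\ref{alg:refine} for both signs, and report $\F=\emptyset$ if either run does. We always have $|S|\le2+mR$, so the running time is polynomial. Infinite log-determinants are recognized exactly. Every recorded spectrum lies in $\F(\delta)$ and has at most $m+2$ distinct values.

Suppose $\F\ne\emptyset$, and fix a cut of the spectrum $\lambda^\sigma$ from Theorem~\ref{thm:structure}. Whenever this cut lies in $V$, either it joins $S$ or the size of its hole is at least halved. This happens in at most $\lceil\log_2n\rceil$ rounds. There are at most $m+1$ cuts, so in some round no cut of $\lambda^\sigma$ lies in $V$.

By Theorem~\ref{thm:sweep}, the sweep succeeds in that round. By Theorem~\ref{thm:certificate}, its output $\lambda$ satisfies $\sigma\log\det\lambda\le\sigma\log\det\lambda^\sigma$. The final selection loses at most $\delta$, which proves~\eqref{eq:main}.
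\end{proof}

\subsection{Accuracy of the Endpoints}

The returned spectra fit slightly widened data. It remains to bound the effect of this widening on $L$ and $U$.

\begin{proposition}[Lipschitz stability]
\label{prop:lipschitz}
Suppose $\F\ne\emptyset$ and every spectrum in $\F(\delta)$ has $\lambda_1\ge\rho>0$. Put $C=m(m/\rho)^{m^2}$. Then
\[
L-C\delta\le\log\det\mu\le U+C\delta\qquad\text{for every }\mu\in\F(\delta).
\]
\end{proposition}

\begin{proof}
Let $\lambda=\lambda^\sigma$ have basis $(B,E)$, and assume $\mu\neq\lambda$. The function $h=F_\lambda-F_\mu$ vanishes below $\rho$. List its sign changes, preceded by the point $\rho$ if $h$ starts with sign $-\sigma$. By Lemma~\ref{lem:signs}, this gives points $\tau_1<\dots<\tau_s$ in $[\rho,1]$ with $s\le d$.

Take $D$ from Lemma~\ref{lem:test} with exponents $e_0=0,e_1,\dots,e_s$, so that $\sigma Dh\ge0$. With $\Delta_i=\int t^{e_i-1}h$, condition~\eqref{eq:alternate} gives $\sigma(-1)^i\Delta_i\le\delta$ for $i\ge1$. Therefore
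\[
0\le\sigma\int Dh\le\sigma(\log\det\mu-\log\det\lambda^\sigma)+\delta\sum_{i=1}^s|c_i| .
\]
The coefficients solve $\sum_{i\ge1}c_i\tau_j^{e_i}=-1$ for $j=1,\dots,s$. By Cramer's rule and~\eqref{eq:schur}, each $|c_i|$ is a ratio of two Schur polynomials in $\tau$ of degree at most $m^2$. Both lie between $\rho^{m^2}$ and $m^{m^2}$, so $\sum_{i\ge1}|c_i|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second assertion]
Take $\rho=a$ and $\delta=\epsilon/(C+1)$. Then $\delta$ has polynomial length. By~\eqref{eq:main} and Proposition~\ref{prop:lipschitz}, the log-determinants of $\hat\lambda^+$ and $\hat\lambda^-$ are within $C\delta$ of $L$ and $U$. Evaluate them to within $\delta$.
\end{proof}

\section{What Does Integrality Buy?}
\label{sec:consequences}

We now compare the exact range with the relaxed one and then turn to other uses of the algorithm.

\subsection{Lower Bounds Without a Spectral Floor}

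Suppose $A$ has more than $m$ distinct eigenvalues and no floor is known. A measure can place a small fixed mass at a point $t$ near $0$ and restore the moments by reweighting $m+1$ of the eigenvalues. Letting $t\to0$ shows that the relaxed lower bound is $-\infty$. A matrix must place a whole eigenvalue there, and enough traces rule this out.

\begin{proposition}[No floor is needed]
\label{prop:nofloor}
There is an absolute constant $C_0$ with the following property. Let $\lambda\in[1/\kappa,1]^n$ with $\kappa\ge2$, let $0<\epsilon\le1$, and let
\[
m\ge2\sqrt\kappa\,\log(8n/\epsilon).
\]
If $\mu\in\R^n$ satisfies $|p_k(\mu)-p_k(\lambda)|\le\epsilon C_0^{-m}$ for $k=1,\dots,m$, then $\mu\in[1/(2\kappa),2]^n$ and $|\log\det\mu-\log\det\lambda|\le\epsilon$.
\end{proposition}

The proof is a standard Chebyshev polynomial argument, similar to that of~\cite{aoss}, and is given in Appendix~\ref{app:nofloor}. Now run our algorithm on these exact traces with $a=0$ and $\delta=\epsilon C_0^{-m}$. The proposition applies to both outputs, so the interval~\eqref{eq:main} has width at most $2\epsilon+2\delta$. The algorithm is not told $\kappa$, and its interval is valid whether or not $m$ is this large.

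\subsection{Outliers}

Spectra dominated by outliers are the main failure mode of the estimators in~\cite{sao}. They arise whenever a low-rank kernel is added to a multiple of the identity. For such spectra the relaxation can lose a constant per eigenvalue, even if the true floor is known.

\begin{proposition}[A gap of order $n$]
\label{prop:outliers}
Fix $q\ge3$ and $q+2\le m\le2q-1$. There is a constant $C_q$ such that the following holds for $n>2q$ and $\Lambda\ge C_qn$. Up to order, the vector
\[
\lambda=(1,\dots,1,\Lambda,2\Lambda,\dots,q\Lambda)\in\R^n
\]
is the only real vector of length $n$ with its first $m$ power sums. However, some positive measure $\nu$ of mass $n$ on $[1,\infty)$ has the same first $m$ moments and satisfies
\[
\int\log t\,d\nu\ge\log\det\lambda+n\log2-C_q .
\]
\end{proposition}

\begin{proof}
Let $\mu\in\R^n$ have the same power sums, and let $P_\lambda,P_\mu$ be the monic polynomials with these roots. By Newton's identities, their derivatives of order $n-q-2$ coincide. This common derivative has a double root at $1$. If $P$ is real-rooted, Rolle's theorem shows that a root of $P'$ of multiplicity $r\ge2$ is a root of $P$ of multiplicity $r+1$. Applying this repeatedly shows that $\mu$ has $n-q$ entries equal to $1$. The other $q$ entries are determined by $p_1,\dots,p_q$.

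For the measure, move the mass $n-q$ from $1$ to $2$, and replace the outliers by atoms of weight $w_i$ at $\Lambda x_i$. It suffices to solve
\[
\sum_{i=1}^qw_ix_i^j=\sum_{i=1}^qi^j-(n-q)\frac{2^j-1}{\Lambda^j},\qquad j=0,\dots,2q-1 .
\]
At $w_i=1$ and $x_i=i$, the Jacobian of the left side is a nonsingular confluent Vandermonde matrix. The perturbation on the right is $O_q(n/\Lambda)$. For large $C_q$, the inverse function theorem gives a solution with $|w_i-1|,|x_i-i|\le1/2$. Since $\sum_iw_i=q$, the contribution of the outliers to the logarithmic integral changes by $O_q(1)$. The remaining contribution rises by $(n-q)\log2$.
\end{proof}

The first case has three outliers, five traces, and condition number $O(n)$.

\subsection{Other Spectral Sums and Moment Problems}
\label{sec:other}

When all $m$ traces are exact, an affine change of variable transforms them by a triangular linear map. We may then allow the eigenvalues to lie in any compact interval with rational endpoints, and map that interval to $[1/2,1]$. Part (a) below is the classical extremal property~\cite{ursell,kostov} in the form we need. Part (b) makes it effective.

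\begin{theorem}[Exact traces]
\label{thm:exact}
Let $a=1/2$, let $\ell_k=u_k$ for all $k$, and suppose $\F\ne\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item If $f\in C^{m+1}[1/2,1]$ and $f^{(m+1)}$ does not change sign, then $\sum_if(\lambda_i)$ attains its two extreme values on $\F$ at $\lambda^+$ and $\lambda^-$. So do the smallest and the largest eigenvalue.
\item For rational data, $\lambda^+$ and $\lambda^-$ can be computed to $\ell_1$ error $\epsilon$ in time polynomial in the length of the data and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be any spectrum and put $h=F_{\lambda^\sigma}-F_\mu$. List the sign changes of $h$, add the point $1/2$ if $h$ starts with sign $-\sigma$, and pad the list with copies of $1$. By Lemma~\ref{lem:signs}, we obtain $\tau_1,\dots,\tau_m\in[1/2,1]$ such that
\[
\omega(t)=\prod_{i=1}^m(1-t/\tau_i)\qquad\text{satisfies}\qquad\sigma\omega h\ge0\ \text{ on }[1/2,1].
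\]

(a) If $\mu\in\F$, then $h$ is orthogonal to all polynomials of degree less than $m$. Subtract from $f'$ its Hermite interpolant at the $\tau_i$. In terms of divided differences, \eqref{eq:parts} becomes
\[
\sum_if(\mu_i)-\sum_if(\lambda_i^\sigma)=\int f'[\tau_1,\dots,\tau_m,t]\prod_i(t-\tau_i)\,h(t)\,dt .
\]
Wherever it is nonzero, the integrand has the sign of $\sigma(-1)^mf^{(m+1)}$. This proves the first claim. For the extreme eigenvalues, take $f(t)=t^{\pm s}$ and let $s\to\infty$.

(b) Take $\mu=\hat\lambda^\sigma$. Then $\sigma\int h/t\le\delta$ by~\eqref{eq:main}, and $|\int t^{k-1}h|\le\delta$ for $k=1,\dots,m$. The polynomial $\omega$ has constant term $1$, and its coefficients have absolute sum at most $3^m$. Hence
\[
\int|\omega h|\le\sigma\int\frac{\omega h}{t}\le3^m\delta .
\]
Let $\zeta=\epsilon/(4mn)$. Outside a set of length $2m\zeta$ we have $|\omega|\ge\zeta^m$, and $|h|\le n$ everywhere. Therefore
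\[
\sum_i|\mu_i-\lambda^\sigma_i|=\int|h|\le\epsilon/2+(3/\zeta)^m\delta .
\]
Choose $\delta=(\epsilon/2)(\zeta/3)^m$.
\end{proof}

Theorem~\ref{thm:exact} covers entropies and resolvent traces. It also gives the exact range of the largest root of a real-rooted polynomial from its leading coefficients. Anari, Oveis Gharan, Saberi and Srivastava~\cite{aoss} obtained nearly optimal worst-case approximation factors for that problem. Our bounds are optimal for each input.

\begin{corollary}[Equal-weight moment problems]
\label{cor:applications}
For each problem below, with rational data and $n$ in binary, a polynomial-time algorithm either reports correctly that there is no solution or returns $n$ points whose power sums meet the requirements to within $\delta$.
\begin{enumerate}[label=(\alph*)]
\item Complete $x^n+c_1x^{n-1}+\dots+c_mx^{n-m}$, with $2\le m\le n$, to a real-rooted polynomial.
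\item Given $m$ moments of a probability measure on a compact interval, find a Chebyshev-type quadrature rule~\cite{gautschi} of degree $m$ with $n$ equally weighted nodes in that interval. Nodes may coincide.
\item Given error bars on $m$ partial-transpose moments of a bipartite quantum state of dimension $n$, find a compatible nonnegative spectrum. For exact moments, this is the optimal entanglement test of~\cite{yig}.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Newton's identities give $p_1,\dots,p_m$, and every root has absolute value at most $1+|p_2|$. In (b), the power sums are $n$ times the moments. An affine change of variable reduces both problems to Theorem~\ref{thm:main}, at the cost of polynomially many extra digits in $\delta$. Problem (c) is the case $a=0$ and $\ell_1=u_1=1$.
\end{proof}

\begin{remark}[The objective matters]
Integer multiplicities make other objectives hard even for $m=1$. Let $f(t)=\prod_j(t-c_j)^2$ with all $c_j\in[a,1]$. The minimum of $\sum_if(\lambda_i)$ subject to an exact value of $p_1$ is zero if and only if $p_1$ is a sum of $n$ of the numbers $c_j$, with repetitions allowed. This contains the unbounded subset sum problem, which is NP-complete.
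\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The best bounds that trace powers imply for a log-determinant can be computed in polynomial time, although the underlying problem is nonconvex and has integer unknowns.

\begin{itemize}[leftmargin=*]
\item \textbf{What is settled.}
For exact, noisy or missing traces, the algorithm returns a valid interval and spectra showing that neither end can be improved, up to the tolerance $\delta$. The dimension enters the cost only through $\log n$.

\item \textbf{When it matters.}
The gain over the relaxation is largest when no floor is known or when the spectrum has outliers.

\item \textbf{How to read a wide interval.}
The two returned spectra both fit the data to within $\delta$. If their log-determinants are far apart, no estimator using traces of that accuracy can be right for both.
\end{itemize}

\subsection*{Future Work}

\begin{itemize}[leftmargin=*]
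\item \textbf{Large exponents.}
Repeated squaring yields a few traces with very large exponents. Can the cost be made polynomial in their number and the logarithm of the largest exponent?
\item \textbf{Zero tolerance.}
Can $\F\ne\emptyset$ be decided exactly in polynomial time?
\item \textbf{Correlated noise.}
Our certificate uses a box of traces. Confidence ellipsoids do not have the same alternating structure.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:step}

\paragraph{Step 1: The velocities are nearly constant.}
By~\eqref{eq:schur}, each of $W$ and $W_i$ is a sum of products of at most $m^2/2$ positive factors. Every factor has the form $y_j$ or $y_l-y_j$ with $j<l$. Note that $r_j\le y_j$ and $r_j,r_l\le y_l-y_j$.

On the complex polydisc $|z_j-y_j|\le\theta r_j$, each factor is therefore multiplied by a number within $2\theta$ of $1$. Each product is multiplied by a number within $e^{\theta m^2}-1<0.011$ of $1$. The products are positive at $y$, so the same holds for their sums. By~\eqref{eq:velocity},
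\begin{equation}
\label{eq:nearconstant}
|v_i(z)/v_i(y)-1|\le0.03\qquad\text{on the polydisc.}
\end{equation}

\paragraph{Step 2: Existence and progress.}
Use the norm $\max_i|x_i|/r_i$. The polydisc is the ball of radius $\theta$ about $y$, and on it $v$ has norm at most $1.03\,\theta/(4T)$. By Cauchy's existence theorem, the solution $y(t)$ is holomorphic for $|t|\le2T$ and stays in the polydisc.

For real $t\in[0,T]$, \eqref{eq:nearconstant} shows that node $i$ has speed at most $0.26\,\theta r_i/T$. It thus moves by at most $0.26\,\theta r_i$, which proves (a). For the index attaining the minimum in the definition of $T$, the node moves by at least $0.97\,\theta r_i/4\ge\theta r_i/5$ by time $T$. Each of its neighbors is fixed or moves in the opposite direction. So the adjacent gap of length $r_i$ changes by at least this amount, which proves (b).

\paragraph{Step 3: Computation.}
Write $x(t)=y(t)-y=\sum_{q\ge1}x^{(q)}t^q$. Cauchy's estimate gives $|x_i^{(q)}|\le(2T)^{-q}$. Truncating after order $\beta$ therefore has error at most $2^{-\beta}$ on $[0,T]$.

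Integrate~\eqref{eq:flow}, expand the traces about $y$, and invert their linear part. This gives
\[
x=t\,v(y)+Q(x),
\]
where each coordinate of $Q$ is a linear combination of the powers $x_i^l$ with $2\le l\le m$. The coefficients of $Q$, the entries of $v(y)$, and $T$ are rationals of polynomial length. The equation determines $x^{(q)}$ from lower-order coefficients by arithmetic on truncated power series.

Let $H$ be a common denominator of $v(y)$ and the coefficients of $Q$. Every term of $Q$ has degree at least two, so by induction $H^{2q-1}$ is a denominator for the coefficient of $t^q$ in each $x_i(t)^l$. Since $|x_i(t)|\le1$ for $|t|\le2T$, these coefficients have absolute value at most $(2T)^{-q}$. All numbers in the computation thus have polynomial length. This proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:nofloor}}
\label{app:nofloor}

Let $P$ be a polynomial of degree at most $m$ with $|P|\le1$ on $[1/2,1]$. Expanding $P$ in the Chebyshev polynomials of that interval shows that its monomial coefficients have absolute sum at most $C_1^m$, for an absolute constant $C_1\ge1$. With $C_0=2C_1$, every such $P$ satisfies
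\begin{equation}
\label{eq:polymatch}
\Bigl|\sum_iP(\mu_i)-\sum_iP(\lambda_i)\Bigr|\le\epsilon/2 .
\end{equation}

\paragraph{Step 1: Locating $\mu$.}
Let $s=\lfloor m/2\rfloor$, let $T_s$ be the Chebyshev polynomial, and put
\[
z(t)=\frac{1+1/\kappa-2t}{1-1/\kappa},\qquad P(t)=T_s(z(t))^2 .
\]
Then $P\ge0$ on $\R$ and $P\le1$ on $[1/\kappa,1]$. By~\eqref{eq:polymatch}, $P(\mu_i)\le2n$ for every $i$.

If $t\notin[1/(2\kappa),2]$, then $|z(t)|\ge1+1/\kappa$. Using $1+x\ge2^x$ for $0\le x\le1$ and $2s\ge2m/3$, we get
\[
P(t)\ge\tfrac14\bigl(1+\sqrt{2/\kappa}\bigr)^{2s}\ge\tfrac14e^{0.65\,m/\sqrt\kappa}\ge\tfrac14(8n)^{1.3}>2n .
\]
Hence $\mu\in[1/(2\kappa),2]^n$.

\paragraph{Step 2: Approximating the logarithm.}
Let $\varrho=(2\sqrt\kappa-1)/(2\sqrt\kappa+1)\le e^{-1/\sqrt\kappa}$. For a suitable $c>0$, the substitution $t=c\,|1-\varrho e^{i\varphi}|^2$ parametrizes $[1/(2\kappa),2]$ and is affine in $\cos\varphi$. It gives
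\[
\log t=\log c-2\sum_{j\ge1}\frac{\varrho^j}{j}\cos j\varphi .
\]
Truncating at $j=m$ yields a polynomial in $t$ of degree at most $m$. Its error is at most
\[
\frac{2\varrho^{m+1}}{(m+1)(1-\varrho)}\le e^{-m/\sqrt\kappa}\le\frac{\epsilon}{4n}.
\]
This polynomial is bounded by $\log2+1/4<1$ on $[1/2,1]$, so~\eqref{eq:polymatch} applies to it. Therefore
\[
|\log\det\mu-\log\det\lambda|\le2n\cdot\frac{\epsilon}{4n}+\frac\epsilon2=\epsilon. \qquad\qed
\]

\end{document}
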